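# Sparse Reinforcement Learning When Every Episode Is a Different MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear Markov decision processes in which a context sets the initial state, the rewards and the entire feature map of each episode. The contexts form an arbitrary sequence fixed in advance, and regret is measured against the optimal policy of each episode. Neither the value functions nor the transition models of this problem form a class of finite statistical complexity. We show that regret $\tilde O(s_\star^2H^2\sqrt{AN})$ is nevertheless attainable, where $s_\star$ is the sparsity, $H$ the horizon, $A$ the number of actions and $N$ the number of episodes. We also give a polynomial-time algorithm with regret $N^{3/4+o(1)}$ that needs only an $\ell_1$ bound. Both bounds are polylogarithmic in the number of features and independent of the size of the state space. They use no eigenvalue condition, exploratory policy or context distribution. Lower bounds show that the exponent $1/2$ is optimal under sparsity and that $3/4$ is optimal under the $\ell_1$ bound.

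## 1 INTRODUCTION

Reinforcement learning (RL) in a large state space relies on features, and it is rarely known beforehand which features matter. The sparse linear Markov decision process (SMDP) of Hao et al. (2021) describes this situation: the learner has $d$ features, and the transitions are linear in an unknown $s_\star\ll d$ of them. The aim is regret that grows only logarithmically with $d$.

Hao et al. (2021) assume that a well-conditioned exploratory policy is supplied. Kim et al. (2024) replace this oracle by a restricted eigenvalue condition on the uniform policy, and impute the outcomes of unplayed actions. Golowich et al. (2024) learn a near-optimal policy in polynomial time under neither assumption.

The SMDP has a further restriction: the next state depends on the present through only $s_\star$ numbers. A rich description of a patient, customer or task therefore cannot persist through an episode. The examples of Kim et al. (2024) already call for such persistence. In both their lower-bound instance and their experiments, $d$ coordinates of the state are drawn once and never change. A kernel that copies these coordinates has rank at least $2^d$.

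We treat the persistent part of the state as a context and let it be adversarial. The contributions are the following.

(a) We prove that the resulting problem has regret $\tilde O(s_\star^2H^2\sqrt{AN})$ (Theorem 5.6). This holds although its optimal value functions have infinite fat-shattering dimension even for $d=1$ (Proposition 3.2).

(b) We give a polynomial-time algorithm with regret $N^{3/4+o(1)}$ (Theorem 5.7). It imputes across contexts, by replaying previously seen states under the current context. It explores by planning toward goals drawn from those states.

(c) A policy cover cannot be learned once and reused, because a context may never recur. We show that every distribution over policies covers most of its own members, once a few uniform actions are appended (Lemma 5.4). This turns online prediction errors into a cover for an MDP that is played only once (Lemma 5.5).

(d) We give lower bounds that match both exponents of $N$, and the factor $\sqrt A$ in (a) (Theorem 3.3).

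## 2 RELATED WORK

**A fixed sparse MDP.** Hao et al. (2021) obtain $\tilde O(N^{2/3})$ regret with an exploratory policy. Kim et al. (2024) state an $\tilde O(\sqrt N)$ bound with no dependence on $A$. That statement is hard to reconcile with the $\Omega(N^{2/3})$ bound of Hao et al. (2020) for well-conditioned sparse bandits, and nothing here relies on it. Dong et al. (2020) and Xie et al. (2023) give $\sqrt N$ regret with computationally inefficient algorithms, at a cost in the entropy of a value class.

The closest work is Golowich et al. (2024), who build a policy cover by revisiting one MDP. We borrow their emulator, a nonnegative linear model on sampled states that predicts action-averaged features. We also borrow the truncated-MDP argument that they use.

**Contextual MDPs.** The model goes back to Hallak et al. (2015). Modi and Tewari (2020) and Levy et al. (2023) allow adversarial contexts, with regret polynomial in the number of states. The contextual method of Foster et al. (2021) requires estimating the model in Hellinger distance. The bounds of Amani et al. (2023) and Deng et al. (2024) for linear models are polynomial in $d$. Efroni et al. (2022) study a different problem, in which an unknown part of the state is irrelevant. Here the context is observed and affects the dynamics.

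We know of no earlier bound for our setting that is logarithmic in $d$ and independent of the state space, even with unlimited computation.

**Techniques.** Algorithm 1 combines least-squares value iteration (Jin et al., 2020) with optimistic exponential weights (Zhang, 2022; Agarwal and Zhang, 2022). Its decoupling step uses coverability (Xie et al., 2023). Algorithm 2 uses a form of inverse gap weighting (Abe and Long, 1999). Foster and Rakhlin (2020) obtain $N^{3/4}$ regret in this way for norm-bounded contextual bandits. The use of a logarithmic loss for relative accuracy follows Foster and Krishnamurthy (2021).

## 3 CONTEXTUAL SPARSE LINEAR MARKOV DECISION PROCESS

### 3.1 Problem Formulation

Let $\mathcal X$ be a state space with a $\sigma$-finite measure $dx$. Let $\mathcal A$ be a set of $A\ge2$ actions and $\mathcal C$ a set of contexts.

**Definition 3.1 (Contextual SMDP).** The learner knows features $\phi(c,x,a)\in[-1,1]^d$ and rewards $r(c,x,a)\in[0,1]$. There is an unknown $\psi:\mathcal X\to\mathbb R^d$ such that, for every $(c,x,a)$, the next state has density
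$$x'\mapsto\phi(c,x,a)^\top\psi(x').$$
At most $s_\star$ coordinates of $\psi$ are not identically zero, and $\int\|\psi(x)\|_1dx\le B$.

A single context gives an SMDP. If the nonzero $\psi_i$ are probability densities, one can take $B=s_\star$.

The eigenvalue condition of Kim et al. (2024) also bounds $B$. Suppose $w^\top\Sigma w\ge\sigma^2\|w\|_2^2$ for all $s_\star$-sparse $w$, where $\Sigma$ is the Gram matrix of some policy. The vector $w=\int\operatorname{sign}(\psi_i)\psi$ satisfies $|\phi^\top w|\le1$, so $\int|\psi_i|\le\|w\|_2\le1/\sigma$. Hence $B=s_\star/\sigma$ is valid.

An adversary who may know $\psi$ fixes contexts and initial states $(c_n,x_1^{(n)})_{n\le N}$ before play begins. In episode $n$ the learner sees this pair and plays a policy $\pi_n$ for $H$ periods. With $V_{1,c}^\pi$ denoting the expected total reward under context $c$, the regret is
$$\mathrm R(N)=\sum_{n=1}^N\Big[\max_\pi V^{\pi}_{1,c_n}(x_1^{(n)})-V^{\pi_n}_{1,c_n}(x_1^{(n)})\Big].$$

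Bounds based on the complexity of a value class or a model class are vacuous for this problem.

**Proposition 3.2.** There is a problem with $d=s_\star=B=1$ and $H=2$ in which, as $\psi$ varies, the optimal values have infinite fat-shattering dimension at every margin below $1/2$. Its kernels include infinitely many mutually singular ones.

**Notation.** Within an episode we omit the context and write $z=(x,a)$ and $PV(z)=\mathbb E[V(x')\mid z]$. We put $\bar r=r/H$ and let $J(\pi)\in[0,1]$ be the value of $\pi$ for $\bar r$. The law of $z_h$ under $\pi$ is $d_h^\pi$. The projection onto $[0,b]$ is $\Pi_b$, and $\Pi=\Pi_1$.

For a measure $\mu$, we write $\mu(f)$ for an integral and $|\mu|$ for the total mass. We say that $\mu\le\mu'$ *up to mass* $\delta$ if $|(\mu-\mu')_+|\le\delta$. The measure $\nu(dx)=\|\psi(x)\|_1dx$ satisfies
$$P(\cdot\mid z)\le\nu\quad\text{in every context},\qquad 1\le|\nu|\le B.\tag{1}$$
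Finally, $C$ denotes absolute constants, $\Lambda=10\log(2dNHAB)$, and $\tilde O$ hides constant powers of $\Lambda$.

### 3.2 A Regret Lower Bound

**Theorem 3.3.** Let $H=B=2$. For every algorithm:

(i) if $N\ge A$, some instance with $s_\star\le2$ and $d=A+1$ has $\mathbb E\,\mathrm R(N)\ge\sqrt{AN}/C$;

(ii) some instance with $A=2$ and $d\le2\sqrt N+1$ has $\mathbb E\,\mathrm R(N)\ge N^{3/4}/46$.

Both parts adapt standard bandit constructions. Part (ii) concerns bounds stated in terms of $B$ and $\log d$, and its instances have sparsity of order $\sqrt N$.

## 4 PROPOSED METHOD

### 4.1 Replay Estimators

Number the transitions of all periods and episodes consecutively. Let $\phi_j$ be the feature vector of transition $j$, and $y_j$ the state that it reached. The *pool* consists of the $y_j$ from completed episodes.

For $W\in\mathbb R^{d\times NH}$ with columns $W_j$, define
$$P_WV(z)=\sum_{j\in\text{pool}}\phi(z)^\top W_j\,V(y_j).$$
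Here $\phi$ and $V$ belong to the current context, whichever context produced $y_j$. Both algorithms use estimators of this form.

### 4.2 Aggregating Supports

For $S\subseteq[d]$ of size $s_\star$, let $\Sigma_S=B^{-2}I+\sum_{j\in\text{pool}}\phi_{j,S}\phi_{j,S}^\top$. Define
$$P_SV(z)=\phi_S(z)^\top\Sigma_S^{-1}\sum_{j\in\text{pool}}\phi_{j,S}V(y_j),\qquad b_S(z)=\beta\|\phi_S(z)\|_{\Sigma_S^{-1}}.$$
Set $\beta=Cs_\star\sqrt\Lambda$, $\eta=1/(32H)$ and $\eta'=\min\{1/2,\;s_\star/(H\sqrt{AN})\}$.

**Algorithm 1.** Start with uniform distributions $q,p_1,\dots,p_H$ on supports. In each episode:

1. For every $S$, set $V^S_{H+1}=0$. For $h=H,\dots,1$, set
$$f_h^S=\Pi_{1-h/H}(P_SV^S_{h+1}+b_S),\qquad V_h^S=\max_a(\bar r+f_h^S),\qquad g_h^S=\sum_{S'}p_h(S')\,\Pi P_{S'}V^S_{h+1}.$$
2. Draw $S\sim q$ and play the policy $\pi^S$ that is greedy for $\bar r+f^S$.
3. Put $v_h^S=V^S_{h+1}(x_{h+1})$. Multiply each $q(S)$ by $e^{-L(S)}$, where
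$$L(S)=\eta\sum_h\big[(f_h^S(z_h)-v_h^S)^2-(g_h^S(z_h)-v_h^S)^2\big]-\eta'V_1^S(x_1).$$
4. Multiply each $p_h(S')$ by $\exp\big(-\frac12\sum_Sq(S)(\Pi P_{S'}V^S_{h+1}(z_h)-v_h^S)^2\big)$, using the $q$ of step 2. Renormalize all distributions.

One distribution $p_h$ serves every $S$, because the true support predicts the backups of all the $V^S$.

### 4.3 A Polynomial-Time Algorithm

Let $\epsilon$ be the power of two in $[N^{-1/4},2N^{-1/4})$. The *scales* are $u\in\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$. They have probabilities $\theta_u\propto1/u$, so $\epsilon/(2u)\le\theta_u\le\epsilon/u$.

A *learner* holds a matrix $W$ with entrywise norm $\|W\|_1\le2B$. It updates $W$ by exponentiated gradient (Kivinen and Warmuth, 1997), with the step size given in Appendix A. Columns outside the pool remain zero.

For each $h$ there is a learner $W_h^{\rm val}$. For each pair $(h,u)$ there are learners $W_h^{\rm goal},W_h^{\rm mod},W_h^1,\dots,W_h^d$ and an initially uniform distribution $q_h$ on $[d]$. We omit the index $u$.

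An *$\alpha$-sparsification* of a vector $w$ with $\|w\|_1\le2B$ is the average of $\lceil32B^2\Lambda/\alpha^2\rceil$ independent draws from $\{0,\pm2Be_1,\dots,\pm2Be_d\}$ with mean $w$.

**Algorithm 2.** In each episode:

1. *Values.* Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, write $P_{W_h^{\rm val}}\hat V_{h+1}=\phi^\top w_h$ and set
$$\hat Q_h=\bar r+\Pi_{1-h/H}(\phi^\top w_h),\qquad\hat V_h=\max_a\hat Q_h.$$

2. *Allowed actions.* Draw $u\sim\theta$, and use the learners of scale $u$ below. Obtain $\tilde Q_h$ from $\hat Q_h$ by replacing $w_h$ with a $u$-sparsification. Put $\mathcal A_{H+1}\equiv\mathcal A$ and
$$\mathcal A_h(x)=\{a:\tilde Q_h(x,a)\ge\max_{a'}\tilde Q_h(x,a')-2u\}.$$

3. *Goal.* Draw $\omega=(l,j,j')$. The period $l$ is uniform on $[H]$. With $W=W_l^{\rm mod}$, the indices $j,j'$ are independent with probabilities proportional to $\|W_j\|_1$. The reward of the goal is
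$$R^\omega=\frac{(\phi^\top W_j)_+\,(\phi^\top W_{j'})_+}{\|W_j\|_1\|W_{j'}\|_1}\in[0,1],$$
or zero if $W=0$.

4. *Planning.* Set $Q_l^\omega=R^\omega$. Going backward, set
$$V_h^\omega(x)=\max_{a\in\mathcal A_h(x)}Q_h^\omega(x,a),\qquad Q_{h-1}^\omega=\Pi P_{W_{h-1}^{\rm goal}}V_h^\omega.$$
The policy $\pi^\omega$ is greedy among allowed actions through period $l$, and uniform on them afterward. Let the test goal $\omega'$ be $\omega$ or an independent copy, each with probability $1/2$.

5. *Play.* Draw $\tau$ uniformly from $[H]$. Follow $\pi^\omega$ before period $\tau$, and play uniformly on the allowed actions from period $\tau$ on.

6. *Update.* Let $\chi_{h,i}(x)$ be the average of feature $i$ over $a\in\mathcal A_h(x)$, and define
$$\operatorname{neg}(W,z)=\sum_{j\in\text{pool}}(-\phi(z)^\top W_j)_+,\qquad\ell^{\log}(f,v)=\int_0^f\frac{\Pi t-v}{\Pi t+\epsilon}\,dt.$$
For each $h$, give the learners the following convex losses.

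| Learner | Loss at $W$ |
|---|---|
| $W_h^{\rm val}$ | $(P_W\hat V_{h+1}(z_h)-\hat V_{h+1}(x_{h+1}))^2$ |
| $W_h^{\rm goal}$, if $h$ precedes the period of $\omega'$ | $\ell^{\log}(P_WV_{h+1}^{\omega'}(z_h),V_{h+1}^{\omega'}(x_{h+1}))$ |
| $W_h^i$ | $\ell_i(W)=(P_W\chi_{h+1,i}(z_h)-\chi_{h+1,i}(x_{h+1}))^2$ |
| $W_h^{\rm mod}$ | $\operatorname{neg}(W,z_h)^2+\sum_iq_h(i)\ell_i(W)$ |

At the same time, multiply $q_h(i)$ by $\exp\big(\epsilon^2B^{-2}[\ell_i(W_h^{\rm mod})-\ell_i(W_h^i)]\big)$ and renormalize.

Functions are evaluated only on the pool and on the current trajectory. The algorithm therefore uses $\mathrm{poly}(d,N,H,A,B)$ arithmetic operations and evaluations of $\phi$ and $r$. It does not use $s_\star$.

## 5 REGRET ANALYSIS

Both analyses start from a telescoping identity.

**Lemma 5.1 (Regret decomposition).** Let $Q_h=\bar r+f_h$, $V_h=\max_aQ_h$ and $V_{H+1}=0$. Put $e_h=f_h-PV_{h+1}$ and $\Delta_h=V_h-Q_h$. Then every policy satisfies
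$$V_1(x_1)-J(\pi)=\sum_hd_h^\pi(e_h+\Delta_h).$$

In Sections 5.1 and 5.2, $e_h$ and $\Delta_h$ refer to $\hat Q$ in Algorithm 2.

### 5.1 Analysis of the Prediction Errors

A *test of scale $u$* is any function $\hat V_h$, $V_h^\omega$ or $\chi_{h,i}$ that the algorithm could form at that scale in the current context. The next lemma supplies one matrix that predicts all tests in all episodes.

**Lemma 5.2 (Replay comparator).** Fix $u$ and let $m=1/(u\epsilon^2)$. There is a random $W^\circ$ with $\|W^\circ\|_1\le2B$, whose column $j$ depends only on the history through transition $j$. There are also functions $M_n\in[0,1]$, determined before episode $n$, such that:

(a) $\phi^\top W_j^\circ\ge0$ everywhere;

(b) $\sum_{n,h}M_n(z_h^{(n)})\le B(m+H)$;

(c) for each $(n,h)$, with probability at least $1-CN^{-2}$, every test $V$ of scale $u$ satisfies, at $z_h^{(n)}$,
$$|P_{W^\circ}V-PV|\le\min\{M_n,P|V|\}+CB^2\Lambda^3\epsilon\big(1+\sqrt{P|V|/u}\big).$$

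We measure the errors of the goal and model learners by
$$\mathsf h_h^\omega=\Big(\sqrt{Q_h^\omega+\epsilon}-\sqrt{PV^\omega_{h+1}+\epsilon}\Big)^2\quad(h<l),\qquad\mathsf h_h^\omega=0\quad(h\ge l),$$
$$\zeta_h=\operatorname{neg}(W_h^{\rm mod},\cdot)+\sum_i\Big(\int|\psi_i|\Big)\big|P_{W_h^{\rm mod}}\chi_{h+1,i}-P\chi_{h+1,i}\big|.$$
Let $\mathcal E_{n,u}$ be the expectation of $\sum_h[\mathsf h_h^{\omega'}(z_h)+\zeta_h(z_h)^2]$ if episode $n$ is run at scale $u$, given the past and the allowed sets. For this definition, imagine that allowed sets are drawn for every scale.

**Lemma 5.3 (Cumulative errors).** For every scale $u$,
$$\mathbb E\sum_{n,h}e_h(z_h^{(n)})^2\le\tilde O(HB^4)\epsilon^{-2},\qquad\mathbb E\sum_n\mathcal E_{n,u}\le\tilde O(HB^6)\epsilon^{-3}.$$

### 5.2 Coverage in a Single Episode

Fix the past, the scale and the allowed sets. A Markov policy is *allowed* if it uses only allowed actions. Let $d_h^{l,\tau}$ be the law of $z_h$ given $(l,\tau)$, and put
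$$D_h=\sum_{l=1}^H\sum_{\tau\le h}d_h^{l,\tau}.$$
This measure is at most $H^2$ times the law of $z_h$. Fix an integer $k\ge1$, used only in the analysis, and let $\gamma=\epsilon^{1/k}$.

**Lemma 5.4 (Self-covering).** Condition the goal on having period $l$, and let $\kappa\in(0,1)$. There are numbers $\delta_\omega\ge0$ with $\mathbb E_\omega\delta_\omega\le\epsilon$ such that, outside a set of goals of probability at most $\kappa$,
$$d_l^{\pi^\omega}\le\frac{2kA^kB}{\kappa\gamma}\,D_l\quad\text{up to mass }\delta_\omega.$$

The proof uses nothing about the distribution of the goals. Our particular choice of goals extends the conclusion to all allowed policies.

**Lemma 5.5 (Cover).** Let $K=288kA^{3k+4}B^3\gamma^{-4}$. For every allowed $\pi$ and every $h$,
$$d_h^\pi\le KD_h\quad\text{up to mass}\quad\Xi_{n,u}:=CkHA^2B^2\gamma^{-1}(\epsilon+H^4K\mathcal E_{n,u}).$$

### 5.3 Regret Bounds

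**Theorem 5.6.** For every contextual SMDP and every context sequence, Algorithm 1 satisfies
$$\mathbb E\,\mathrm R(N)\le\tilde O\big(s_\star^2H^2\sqrt{AN}\big).$$

**Theorem 5.7.** For every contextual SMDP, every context sequence and every integer $k\ge1$, Algorithm 2 satisfies
$$\mathbb E\,\mathrm R(N)\le\tilde O\big(k^2A^{3k+6}B^{11}H^8\,N^{\frac34+\frac5{4k}}\big).$$
In particular,
$$\mathbb E\,\mathrm R(N)\le\tilde O(A^9B^{11}H^8)\,N^{3/4}\exp\big(4\sqrt{\log A\log N}\big).$$

Knowledge of $B$ can be dropped. Running Algorithm 2 with $N^{1/k}$ in its place gives the first bound with $N^{11/k}$ in place of $B^{11}$, plus $HB^k$. Indeed, the guess is valid unless $N<B^k$.

Two gaps remain. Algorithm 1 enumerates supports, and we do not settle whether polynomial time permits $\sqrt N$ regret at small sparsity. We also do not claim that the powers of $s_\star$, $B$ and $H$, or the power of $A$ in Theorem 5.7, are optimal.

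## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal, A. and Zhang, T. (2022). Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. *COLT*.
- Amani, S., Yang, L., and Cheng, C.-A. (2023). Provably efficient lifelong reinforcement learning with linear representation. *ICLR*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Deng, J., Cheng, Y., Zou, S., and Liang, Y. (2024). Sample complexity characterization for linear contextual MDPs. *AISTATS*.
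- Dong, K., Peng, J., Wang, Y., and Zhou, Y. (2020). $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*.
- Efroni, Y., Foster, D., Misra, D., Krishnamurthy, A., and Langford, J. (2022). Sample-efficient reinforcement learning in the presence of exogenous information. *COLT*.
- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D. and Krishnamurthy, A. (2021). Efficient first-order contextual bandits. *NeurIPS*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.*
- Golowich, N., Moitra, A., and Rohatgi, D. (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*.
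- Hallak, A., Di Castro, D., and Mannor, S. (2015). Contextual Markov decision processes. arXiv:1502.02259.
- Hao, B., Lattimore, T., Szepesvári, C., and Wang, M. (2021). Online sparse reinforcement learning. *AISTATS*.
- Hao, B., Lattimore, T., and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kim, W., Iyengar, G., and Zeevi, A. (2024). A doubly robust approach to sparse reinforcement learning. *AISTATS*. arXiv:2310.15286.
- Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.*
- Levy, O., Cohen, A., Cassel, A., and Mansour, Y. (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*.
- Modi, A. and Tewari, A. (2020). No-regret exploration in contextual reinforcement learning. *UAI*.
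- Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*

## A TECHNICAL LEMMAS

**Lemma A.1 (Exponential weights; see Cesa-Bianchi and Lugosi, 2006).** Let $q_t(i)\propto\exp(-\sum_{t'<t}L_{t'}(i))$ on $M$ experts, and fix an expert $i$.

(a) $\sum_t(q_t\cdot L_t-L_t(i))\le\log M+\frac12\sum_t\|L_t\|_\infty^2$.

(b) If $|L_t|\le1$, the same sum is at most $\log M+\sum_tq_t\cdot L_t^2$.

(c) Suppose $L_t(i')=\frac12\|g_{t,i'}-v_t\|_t^2\le\frac12$ for all $i'$, with Euclidean norms $\|\cdot\|_t$. Then the weighted means $\bar g_t$ satisfy $\sum_t\|\bar g_t-v_t\|_t^2\le\sum_t\|g_{t,i}-v_t\|_t^2+2\log M$.

A learner takes the vertices of its $\ell_1$ ball as experts, with $L_t=\frac{\epsilon^2}{8B^2}\langle\nabla\ell_t(W_t),\text{vertex}\rangle$. By (a) and convexity, every $W$ in the ball satisfies
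$$\sum_t[\ell_t(W_t)-\ell_t(W)]\le8B^2\Lambda\epsilon^{-2}+\frac{\epsilon^2}4\sum_t\|\nabla\ell_t(W_t)\|_\infty^2.\tag{2}$$

**Lemma A.2 (Freedman, 1975).** Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $v$. With probability at least $1-2e^{-t}$, their sum has absolute value at most $C(\sqrt{vt}+bt)$.

**Lemma A.3 (Maurey's sparsification).** An $\alpha$-sparsification $\tilde w$ of $w$, with $\alpha\le1$, lies in a fixed set of log-cardinality at most $CB^2\Lambda^2/\alpha^2$. For each $\phi\in[-1,1]^d$,
$$\mathbb P\big(|\phi^\top(\tilde w-w)|>\alpha/2\big)\le2e^{-\Lambda}.$$

*Proof.* Count the sequences of draws, and apply Hoeffding's inequality. ∎

**Lemma A.4 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** Let $\varphi_j\in[-1,1]^s$ be predictable, let $\xi_j\in[-1,1]$ be martingale differences, and put $\Sigma_t=B^{-2}I+\sum_{j\le t}\varphi_j\varphi_j^\top$. With probability at least $1-\delta$,
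$$\Big\|\sum_{j\le t}\varphi_j\xi_j\Big\|^2_{\Sigma_t^{-1}}\le s\log(1+tB^2)+2\log(1/\delta).$$
Moreover, $\sum_{j\le t}\min\{1,\|\varphi_j\|^2_{\Sigma_{j-1}^{-1}}\}\le2s\log(1+tB^2)$ always holds.

## B PROOFS

### B.1 Proofs of Proposition 3.2, Theorem 3.3 and Lemma 5.1

*Proposition 3.2.* Let $\mathcal X=\{-1,0,1,\dots\}$, $x_1=-1$ and $\phi\equiv1$. Context $i$ gives reward one at the nonnegative integers whose $i$-th bit is one, and zero elsewhere. If $\psi$ is the point mass at $y\ge0$, the optimal value in context $i$ is the $i$-th bit of $y$. Thus every finite set of contexts is shattered, and these kernels are mutually singular. ∎

*Theorem 3.3.* Use a start state and two states $0,1$, with reward one at state $1$ and zero elsewhere. Let $\phi=(1,\varphi)$, where $\varphi=0$ away from the start. Put $\psi(1)=(\frac12,\vartheta)$ and $\psi(0)=(\frac12,-\vartheta)$, and let $\psi$ vanish at the start. An episode is then one Bernoulli trial with mean $\frac12+\varphi^\top\vartheta$. The bound $B=2$ holds if $\|\vartheta\|_1\le\frac12$.

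For (i), take $\varphi=e_a$ and $\vartheta=\delta e_{a^\star}$. These are the instances in the proof of Auer et al. (2002, Theorem 5.1), which force regret of order $\sqrt{AN}$.

For (ii), let $M$ be the least power of two with $M\ge\sqrt N$, and let $G$ be an $M\times M$ Hadamard matrix. The contexts cycle through $[M]$. In context $c$, one action has $\varphi=0$ and the other has $\varphi$ equal to row $c$ of $G$.

For $\varsigma\in\{\pm1\}^M$, take $\vartheta=\delta G^\top\varsigma/M$ with $\delta=1/(8\sqrt M)$. Then $\|\vartheta\|_1\le\sqrt M\delta=1/8$, and the second action has mean $\frac12+\delta\varsigma_c$.

Each context occurs at most $M$ times. Flipping $\varsigma_c$ therefore changes the law of the observations by relative entropy at most $11M\delta^2<1/2$. By Pinsker's inequality, for uniform $\varsigma$, each episode uses the wrong action with probability at least $1/4$. The regret is at least $N\delta/4\ge N^{3/4}/46$. ∎

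*Lemma 5.1.* Take expectations in $V_h(x_h)=\bar r(z_h)+PV_{h+1}(z_h)+e_h(z_h)+\Delta_h(z_h)$ and sum over $h$. ∎

### B.2 Proof of Theorem 5.6

Write $s=s_\star$, and let $S_\star$ be a set of size $s$ containing the support of $\psi$. We may assume $\eta'<1/2$, since otherwise the claimed bound exceeds $HN$.

**The true support.** In episode $n$, every $V_h^S$ has the form
$$\max_a\Big\{\bar r+\Pi_{1-h/H}\big(\phi_S^\top w+\sqrt{\phi_S^\top Z\phi_S}\big)\Big\},\qquad\|w\|_2\le B^2NH\sqrt s,\quad0\preceq Z\preceq\beta^2B^2I.$$
This class is deterministic, because $c_n$ is fixed in advance. Discretizing $w$ and $Z$ for each $(S,h)$ gives a sup-norm cover of radius $1/(NH)$ and log-cardinality $Cs^2\Lambda$.

For fixed $V$, the conditional mean of $V(y_j)$ is $\phi_j^\top\int V\psi$, whatever the context of transition $j$. Also $\|\int V\psi\|_2\le B$. Apply Lemma A.4 over the cover and over $n$. Discretization and regularization each add only a constant to the confidence radius. Hence, with probability at least $1-1/N$,
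$$|P_{S_\star}V_h^S-PV_h^S|\le b_{S_\star}\quad\text{for all }n,h,S.\tag{3}$$

Put $e_h^S=f_h^S-PV^S_{h+1}$ and $\tilde e_h^S=g_h^S-PV^S_{h+1}$. On the event (3), $0\le e_h^{S_\star}\le\min\{1,2b_{S_\star}\}$. Lemma 5.1 then gives $V_1^{S_\star}(x_1)\ge\max_\pi J(\pi)$.

The matrix $\Sigma_{S_\star}$ dominates the one formed from period $h$ alone. The second part of Lemma A.4 therefore gives $\sum_n\min\{1,b_{S_\star}(z_h)^2\}=\tilde O(s^3)$.

For any prediction made before $x_{h+1}$ is drawn, the expected square loss equals the squared error plus the variance of the label. Use this with Lemma A.1(c) for $p_h$, the norm being weighted by $q$. We obtain
$$\mathbb E\sum_{n,h}e_h^{S_\star}(z_h)^2+\mathbb E\sum_{n,h,S}q(S)\tilde e_h^S(z_h)^2\le\tilde O(Hs^3).\tag{4}$$

**The distribution $q$.** The square of the bracket in $L(S)$ is at most $8[(e_h^S)^2+(\tilde e_h^S)^2]$. Thus $|L(S)|\le1$ and
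$$L(S)^2\le2\eta'^2+\frac\eta2\sum_h\big[e_h^S(z_h)^2+\tilde e_h^S(z_h)^2\big].$$
Let $X=\mathbb E\sum_{n,h,S}q(S)e_h^S(z_h)^2$. Lemma A.1(b) and (4) give
$$\eta'\,\mathbb E\sum_n\Big[V_1^{S_\star}-\sum_Sq(S)V_1^S\Big]+\frac\eta2X\le2\eta'^2N+\tilde O(s^3).\tag{5}$$

**Decoupling.** In the current context, choose a basis for the span of the vectors $\phi_{S_\star}(z)$ from among them, with volume at least half the supremum. By Cramer's rule, all coefficients in this basis lie in $[-2,2]$. So every $P(\cdot\mid z)$ is dominated by one measure of mass at most $2s$. Consequently all $d_h^\pi$ are dominated by one measure of mass at most $2sA$.

The law of $z_h$ is $\bar d_h=\sum_Sq(S)d_h^{\pi^S}$. In terms of densities, $\int\sum_Sq(S)(d_h^{\pi^S})^2/\bar d_h\le2sA$. By Cauchy–Schwarz,
$$\sum_Sq(S)\,d_h^{\pi^S}(e_h^S)\le\Big(2sA\sum_Sq(S)\,\bar d_h\big((e_h^S)^2\big)\Big)^{1/2}.$$
Lemma 5.1 and the AM–GM inequality now give
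$$\mathbb E\sum_{n,S}q(S)\big[V_1^S-J(\pi^S)\big]\le\frac{\eta}{2\eta'}X+\frac{\eta'}{\eta}sAHN.$$
Adding (5) divided by $\eta'$ cancels $X$, and leaves
$$\mathbb E\,\mathrm R(N)/H\le\tilde O(s^3/\eta'+\eta'sAH^2N)=\tilde O(s^2H\sqrt{AN}).\qquad∎$$

### B.3 Proof of Lemma 5.2

**Construction.** By (1), $\rho_z=dP(\cdot\mid z)/d\nu$ lies in $[0,1]$. Let $\rho_j$ be this density for transition $j$. Define
$$T_j=\sum_{i\le j}\rho_i,\qquad\alpha_j=\min\{T_j,m\}-\min\{T_{j-1},m\}\le\rho_j,\qquad W_j^\circ=\frac{\alpha_j(y_j)}{m\rho_j(y_j)}\,\frac{\psi(y_j)}{\|\psi(y_j)\|_1}.$$
Then $\phi(z)^\top W_j^\circ=\frac{\alpha_j\rho_z}{m\rho_j}(y_j)\in[0,1/m]$, which gives (a).

The numbers $\|W_j^\circ\|_1$ lie in $[0,1/m]$, and their conditional means sum to at most $B$. By Lemma A.2, their sum exceeds $2B$ with probability at most $2e^{-m/C}\le CN^{-2}$. In that case, set all columns to zero from the first excess onward. We charge this event to (c) and work with the untruncated columns below.

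Let $T^{(n)}$ be $T_j$ at the start of episode $n$, and put $M_n(z)=P(T^{(n)}<m\mid z)$. Since $T^{(n+1)}-T^{(n)}\le H$,
$$\sum_{n,h}M_n(z_h^{(n)})=\int\sum_n(T^{(n+1)}-T^{(n)})\,\mathbb 1\{T^{(n)}<m\}\,d\nu\le B(m+H).$$
This is (b).

**A fixed function.** Fix $n$ and $z$, and define the linear functional
$$\operatorname{dev}(U)=P_{W^\circ}U(z)-P\big[U\min\{T^{(n)}/m,1\}\big](z).$$
The subtracted term differs from $PU(z)$ by at most $\min\{M_n,P|U|\}$ when $|U|\le1$.

For fixed $U$, $\operatorname{dev}(U)$ is a sum of martingale differences bounded by $2\|U\|_\infty/m$. Their conditional variances sum to at most $m^{-2}\sum_jP[\alpha_jU^2](z)\le P[U^2](z)/m$. Hence, with probability at least $1-2e^{-t}$,
$$|\operatorname{dev}(U)|\le C\Big(\sqrt{t\,P[U^2](z)/m}+t\|U\|_\infty/m\Big).\tag{6}$$

**All tests.** A test is specified by a discrete index and at most two vectors $w,w'$ of $\ell_1$ norm at most $2B$. The index records the type, the period, the feature number and the sparse vector that defines the allowed sets. It ranges over a fixed set of log-cardinality $CB^2\Lambda^2/u^2$.

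Changing the vectors changes $V(x)$ by at most the sum of the largest changes in $\phi(x,a)^\top w$ and in $\phi(x,a)^\top w'$. For this purpose, we write $R^\omega$ as $\Pi(\phi^\top w)\Pi(\phi^\top w')$.

For each $\alpha\in\{u,u/2,\dots,\epsilon\}$, sparsify both vectors. We have $4Ae^{-\Lambda}(NH+N^2)<1$. By Lemma A.3 and Markov's inequality, some outcome $V_\alpha$ satisfies $|V_\alpha-V|\le\alpha$ on the pool, and also outside a set of $P(\cdot\mid z)$-probability $N^{-2}$.

For $\alpha<u$, let $U_\alpha$ be $V_\alpha-V_{2\alpha}$ clipped to $[-3\alpha,3\alpha]$. The functions $V_\alpha$ and $U_\alpha$ lie in deterministic sets of log-cardinality $CB^2\Lambda^2/\alpha^2$. Apply (6) to these sets with $t=CB^2\Lambda^2/\alpha^2$. Use $m=1/(u\epsilon^2)$ and $P[V_u^2]\le2P|V|+3u^2$. With probability at least $1-e^{-\Lambda}$,
$$|\operatorname{dev}(U_\alpha)|\le CB^2\Lambda^2\epsilon,\qquad|\operatorname{dev}(V_u)|\le CB^2\Lambda^2\epsilon\big(1+\sqrt{P|V|/u}\big).$$

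The remainder $V-V_u-\sum_{\alpha<u}U_\alpha$ has absolute value at most $5$ everywhere. On the pool and outside the exceptional sets, its absolute value is at most $\epsilon$. So its deviation is at most $CB\Lambda\epsilon$. Summing over the at most $\Lambda$ levels proves the bound in (c) at the fixed $z$.

**The visited pair.** The failure event at $z$ depends only on earlier episodes. Given those episodes, $x_h^{(n)}$ is deterministic for $h=1$ and has law at most $\nu$ for $h\ge2$. By Fubini's theorem, failure at $z_h^{(n)}$ has probability at most $ABe^{-\Lambda}\le N^{-2}$. ∎

### B.4 Proof of Lemma 5.3

We apply (2) with the comparator $W^\circ$. Its predictions, like those of the learners, are determined before the label is drawn. The failure events of Lemma 5.2 add at most $CB^2\Lambda$ to each expected sum below.

**Values.** Use the comparator for $u=1$. Its squared error is at most $2M_n+\tilde O(B^4)\epsilon^2$. Square-loss gradients are at most $CB$ and $N<16\epsilon^{-4}$, so the right side of (2) is $\tilde O(B^2)\epsilon^{-2}$. Summing over $h$ and using Lemma 5.2(b) gives the first claim.

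Now fix $(h,u)$, put $m=1/(u\epsilon^2)$, and let sums run over the episodes of scale $u$. Their expected number is $N\theta_u\le16m/\epsilon$. Write
$$\mathcal T_h=\tilde O\Big(B^4m+\mathbb E\sum M_n(z_h)\Big),\qquad\text{so that}\quad\sum_h\mathcal T_h\le\tilde O(HB^4)m.$$

**Features.** The comparator has $\operatorname{neg}=0$. Its squared error on each $\chi_{h+1,i}$ is at most $2M_n+\tilde O(B^4)\epsilon$, because $u\ge\epsilon$. Let $a_i$ and $\tilde a_i$ be the errors of $W_h^{\rm mod}$ and $W_h^i$ on this test at $z_h$. By (2),
$$\mathbb E\sum\Big[\operatorname{neg}(W_h^{\rm mod},z_h)^2+\sum_iq_h(i)a_i^2\Big]\le\mathcal T_h,\qquad\mathbb E\sum\tilde a_i^2\le\mathcal T_h.$$
Lemma A.1(a) for $q_h$ gives, for each $i$,
$$\mathbb E\sum(a_i^2-\tilde a_i^2)\le\mathbb E\sum\sum_{i'}q_h(i')(a_{i'}^2-\tilde a_{i'}^2)+CB^2\Lambda\epsilon^{-2}.$$
Hence $\mathbb E\sum a_i^2\le3\mathcal T_h$ for every $i$. By Cauchy–Schwarz, $\mathbb E\sum\zeta_h(z_h)^2\le CB^2\mathcal T_h$.

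**Goals.** Let $v\in[0,1]$ be the label and $p$ its conditional mean. The expected loss of a prediction $f$ exceeds that of $p$ by
$$\mathsf k(p,f)=\int_p^f\frac{\Pi t-p}{\Pi t+\epsilon}\,dt.$$
Put $a=p+\epsilon$, $b=\Pi f+\epsilon$ and $\mathsf h=(\sqrt a-\sqrt b)^2$. We use three facts.

1. We have $\mathsf k(p,f)\ge a\log(a/b)-a+b\ge\mathsf h$.
2. The expected squared gradient is at most $1+p/b^2$. Since $p\le2b+2\mathsf h$, this is at most $3/\epsilon+2\mathsf h/\epsilon^2$.
3. For $f\ge0$, we have $\mathsf k(p,f)\le C\Lambda(f-p)^2/a$. If $f+\epsilon\ge a/2$, the denominator in the integral is at least $a/2$. Otherwise $p-f>a/2$ and $\mathsf k(p,f)\le a\log(2/\epsilon)$.

The comparator's prediction is nonnegative, and $1+p/u\le a/\epsilon$. By fact 3 and Lemma 5.2(c), its excess loss is $\tilde O(M_n+B^4\epsilon)$. Facts 1 and 2, inserted in (2), give
$$\mathbb E\sum\mathsf h\le\mathcal T_h+\tfrac12\,\mathbb E\sum\mathsf h.$$

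Altogether $\theta_u\,\mathbb E\sum_{n\le N}\mathcal E_{n,u}\le\tilde O(HB^6)m$. The second claim follows from $m/\theta_u\le2\epsilon^{-3}$. ∎

### B.5 Proof of Lemma 5.4

Let $D_h^X$ be the state marginal of $D_h$. Every component of $D_h$ plays uniformly on allowed actions from period $h$ on, and is also a component of $D_{h+1}$. An allowed policy has action probabilities at most $A$ times the uniform ones. This gives the following propagation rule.

> **(P)** A state measure at most $tD_h^X$, continued by an allowed policy, gives a measure at most $tA^{h'-h+1}D_{h'}$ on $z_{h'}$, for every $h'\ge h$.

If $l\le k$, apply (P) at period $1$.

Otherwise consider $h=l-k+1,\dots,l$ in turn. Let $\mu_h^\omega$ be the law of $x_h$ under $\pi^\omega$, restricted to the event that $x_i\in U_i$ for all $l-k<i<h$. The sets are defined recursively by
$$\bar\mu_h=\mathbb E_\omega\mu_h^\omega,\qquad U_h=\Big\{x:\frac{d\bar\mu_h}{d\nu}(x)<\frac{\gamma|\bar\mu_h|}{B}\Big\}.$$
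Then $\bar\mu_h(U_h)\le\gamma|\bar\mu_h|$. So the probability $\delta_\omega$ of staying in all $k$ sets has mean at most $\gamma^k=\epsilon$.

By Markov's inequality, outside a set of goals of probability $\kappa$, we have $|\mu_h^\omega|\le k|\bar\mu_h|/\kappa$ in all $k$ periods. By (1), $\mu_h^\omega\le|\mu_h^\omega|\nu$. For these goals, outside $U_h$,
$$\mu_h^\omega\le\frac{kB}{\kappa\gamma}\bar\mu_h\le\frac{kB}{\kappa\gamma}D_h^X.$$
Split the trajectories that leave the sets by the first period at which $x_h\notin U_h$. Apply (P) to each part and use $A+\dots+A^k\le2A^k$. ∎

### B.6 Proof of Lemma 5.5

Write $\mathcal E=\mathcal E_{n,u}$, and set
$$\kappa=\frac{\gamma^2}{8A^2B^2},\qquad K_0=\frac{2kA^kB}{\kappa\gamma},\qquad K_1=\frac{18A^2K_0}{\gamma}.$$
Then $K=K_1A^{2k}$.

Run $\pi$ with killing, as follows. Let $\lambda_h^-$ be the law of $z_h$ on survival through period $h-1$. At period $h$, kill with a probability depending on $z_h$, so that the surviving measure is $\lambda_h=\min\{\lambda_h^-,KD_h\}$. It suffices to bound the total killed mass by $\Xi_{n,u}$.

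**Step 1: most goals are covered.** For $a,b\ge0$,
$$a\le(1+1/H)b+\epsilon/H+2H\big(\sqrt{a+\epsilon}-\sqrt{b+\epsilon}\big)^2.$$
Fix a goal of period $l$. Apply this inequality to $Q_h^\omega$ and $PV^\omega_{h+1}$, in one order along the killed process and in the other along $\pi^\omega$. Since $\lambda_h\le KD_h$,
$$\lambda_l(R^\omega)\le3\Big[V_1^\omega(x_1)+\epsilon+2HK\sum_hD_h(\mathsf h_h^\omega)\Big],$$
$$V_1^\omega(x_1)\le3\Big[d_l^{\pi^\omega}(R^\omega)+\epsilon+2H\sum_hd_h^{\pi^\omega}(\mathsf h_h^\omega)\Big].$$
The independent test goal gives $\mathbb E_\omega\sum_hD_h(\mathsf h_h^\omega)\le2H^3\mathcal E$. The case $\omega'=\omega$, $\tau=H$ gives $\mathbb E_\omega\sum_hd_h^{\pi^\omega}(\mathsf h_h^\omega)\le2H^2\mathcal E$.

By Lemma 5.4, outside a set of goals of probability $\kappa$,
$$\lambda_l(R^\omega)\le9K_0D_l(R^\omega)+\delta'_\omega,\tag{7}$$
where $\delta'_\omega\ge0$ and $\mathbb E_\omega\delta'_\omega\le\bar\delta:=21\epsilon+48H^4K\mathcal E$.

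**Step 2: uncovered mass contracts in two periods.** Let $l\le H-2$, $\mu\le\lambda_l$ and $V:\mathcal X\to[0,1]$. Let $g(x)\in[0,1]$ be the average of $PV(x,a)$ over $\mathcal A_{l+1}(x)$. By linearity,
$$g=\sum_i\Big(\int V\psi_i\Big)\chi_{l+1,i}.$$
With $W=W_l^{\rm mod}$, put $F=\sum_j(\phi^\top W_j)_+\,g(y_j)$. Then
$$|F-Pg|\le\zeta_l,\qquad F^2=\|W\|_1^2\;\mathbb E_\omega\big[g(y_j)g(y_{j'})R^\omega\big].$$
Use (7) for the good goals and $\mu(R^\omega)\le|\mu|$ for the others. This gives
$$\mu(F^2)\le9K_0D_l(F^2)+4B^2(\kappa|\mu|+\bar\delta).$$

We have $D_l(\zeta_l^2)\le H^2\mathcal E$ and $D_l((Pg)^2)\le D_l(Pg)\le D^X_{l+2}(V)$. Replacing $F$ by $Pg$ on both sides therefore yields
$$\mu((Pg)^2)\le36K_0D^X_{l+2}(V)+8B^2\kappa|\mu|+CB^2\bar\delta.$$

Let $\mu'$ be the measure on $x_{l+2}$ obtained by continuing $\mu$ in the killed process. Then
$$\mu'(V)\le A\,\mu(Pg)\le\frac\gamma2|\mu|+\frac{A^2}{2\gamma}\mu((Pg)^2)\le K_1D^X_{l+2}(V)+\gamma|\mu|+\xi,$$
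where $\xi=CA^2B^2\bar\delta/\gamma$. Since $V$ is arbitrary,
$$\mu'\le K_1D^X_{l+2}\quad\text{up to mass }\gamma|\mu|+\xi.\tag{8}$$

**Step 3: iteration.** For $h\le2k$, rule (P) gives $\lambda_h^-\le KD_h$, so nothing is killed.

For $h>2k$, apply (8) to $\lambda_{h-2k}$. Continue the dominated part to period $h$ using (P). The excess, after its action and the killing step, is a measure at most $\lambda_{h-2k+2}$. So (8) applies to it again.

After $k$ applications, the dominated parts sum to at most
$$K_1(A^{2k-1}+A^{2k-3}+\dots+A)D_h\le KD_h.$$
The last excess has mass at most $\gamma^k+k\xi$. Thus at most $\epsilon+k\xi$ is killed at period $h$. Summing over $h$ completes the proof. ∎

### B.7 Proof of Theorem 5.7

Fix an episode and condition on the past. Let $\pi^\star$ be optimal in the current context. Write $\mathbb E_{\rm play}$ for expectation over the algorithm's draws and trajectory. By Lemma 5.1, the expected regret of the episode, divided by $H$, equals
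$$\mathbb E_{\rm play}\sum_h(\Delta_h+e_h)-\mathbb E_{\pi^\star}\sum_h(\Delta_h+e_h).\tag{9}$$

Call $x$ *regular* at period $h$ and scale $u$ if $|\tilde Q_h-\hat Q_h|\le u/2$ for all actions at $x$. At a regular state, every action with $\Delta_h\le u$ is allowed, and every allowed action has $\Delta_h\le3u$.

Let $\iota_u$ be the sum over periods of the $\nu$-measure of the irregular states, plus the indicator that $x_1$ is irregular. By (1), any policy meets an irregular state with probability at most $\iota_u$. By Lemma A.3, $\mathbb E\iota_u\le N^{-2}$.

**The played policy.** We have $\theta_uu\le\epsilon$ and $|e_h|\le\epsilon+e_h^2/\epsilon$. So the first term of (9) is at most
$$CH\Lambda\epsilon+\epsilon^{-1}\,\mathbb E_{\rm play}\sum_he_h^2.$$

**The optimal policy.** Along a trajectory of $\pi^\star$, let $U$ be the least scale that is at least $\max_h\Delta_h$. Then $U\le\epsilon+2\sum_h\Delta_h$. Therefore
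$$\sum_h(|e_h|-\Delta_h)\le\frac\epsilon2+\sum_hG_{h,U},\qquad G_{h,u}:=\Big(|e_h|-\frac u{2H}\Big)_+\le\min\Big\{1,\frac{He_h^2}{2u}\Big\}.$$

Fix $u$ and its allowed sets. Let $\pi'$ be an allowed policy that follows $\pi^\star$ whenever possible. On trajectories with $U=u$ and only regular states, the two policies agree. By Lemma 5.5,
$$\mathbb E_{\pi^\star}\big[\mathbb 1\{U=u\}G_{h,u}\big]\le d_h^{\pi'}(G_{h,u})+\iota_u\le\frac{KH}{2u}D_h(e_h^2)+\Xi_{n,u}+\iota_u.$$
The left side does not depend on the allowed sets, so we may average over them. Now use $1/(2u)\le\theta_u/\epsilon$, and recall that $D_h$ is at most $H^2$ times the law of $z_h$ at scale $u$. Summing over $h$ and $u$ shows that (9) is at most
$$CH\Lambda\epsilon+\frac{2KH^3}{\epsilon}\,\mathbb E_{\rm play}\sum_he_h^2+H\sum_u\mathbb E\,\Xi_{n,u}.$$

**Summation.** Sum over episodes, using Lemma 5.3 and $N\epsilon<16\epsilon^{-3}$. Multiplying by $H$ gives
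$$\mathbb E\,\mathrm R(N)\le\tilde O\big(kA^2B^8H^8K\gamma^{-1}\epsilon^{-3}\big)=\tilde O\big(k^2A^{3k+6}B^{11}H^8\epsilon^{-3-5/k}\big).$$
Since $\epsilon\ge N^{-1/4}$, this is the first bound. The second follows by taking $k=1+\lfloor\sqrt{5\log N/(12\log A)}\rfloor$. ∎
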